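\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Sharp degree bounds for truncated bounded extremal problems with prescribed pointwise values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best norm-constrained approximation on a subset $I$ of the circle, by $H^2$ functions with prescribed interior values, is computed by restricting a Toeplitz equation to polynomials of degree $n$. We study how large $n$ must be when the Lagrange parameter $\mu$ tends to $-1$. Put $L=-\log(1+\mu)$, let $I$ have neither zero nor full measure, and let the data on $I$ be meromorphic near the closed disk, free of poles on the circle and not exactly attainable. If $n=o(L^2)$, the truncated solution misses the optimal penalized error by an unbounded factor, whatever $I$ is. A degree of order $L^2$ gives a bounded factor exactly when $I$ is, up to a null set, a finite union of arcs. At that scale, truncation introduces a singular inner factor with an atom of mass $L^2/(8\pi^2n)$ at each endpoint. For the model problem with one interior value and zero boundary data, we find the asymptotics of the loss on finite unions of arcs throughout the range $1\ll L\ll n$. We also show that, for this model, rational functions with free poles need degree $\pi^{-2}L\log L-O(L)$ on every set, and that this is sharp on an arc.
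\end{abstract}

\noindent\textbf{Key-words:} Bounded extremal problems, Hardy spaces, pointwise interpolation, finite sections, varying weights, singular inner functions.

\section{Introduction}\label{sec:intro}

The electrostatic potential in a planar conductor, and its flux, can often be measured on only a part of the boundary. If the conductor is homogeneous and is identified with the unit disk $\D$, the Cauchy--Riemann equations turn the measurements into approximate values $f$ of a holomorphic function on a subset $I$ of the circle $\T$. Continuation from $I$ is unstable. It is regularized by bounding the distance to a reference function on $J=\T\setminus I$, which leads to the bounded extremal problems of \cite{KN,BL,BGLP}.

Baratchart, Leblond and Ponomarev \cite{BLP} added values prescribed at finitely many interior points. They reduce the problem to a Toeplitz equation with a Lagrange parameter $\mu>-1$, and the fit on $I$ improves as $\mu\searrow-1$. In computations \cite[Sect.~8]{BLP} they keep the first $Q$ Fourier modes and find that ten to twenty suffice in their example. The truncated solution at the lowest value of $\mu$ also serves to calibrate their series algorithm. The dependence of $Q$ on $\mu$ is not estimated there.

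We show here how far such a truncation can be trusted. Put $L=-\log(1+\mu)$ and $n=Q-1$. The simplest instance has zero boundary data and one prescribed value at $z\in\D$. Let $e^{\Delta_n(z)}$ be the factor by which its optimal penalized error grows when $H^2$ is replaced by polynomials of degree at most $n$. We prove, for every measurable $I$ of neither zero nor full measure, that
\begin{equation}\label{eq:main}
\frac{4\pi^2n}{L^2}\,\Delta_n(z)\longrightarrow\sum_{\zeta\in\partial I}\frac{1-|z|^2}{|\zeta-z|^2}
\qquad\text{as }L\to\infty,\quad n/L\to\infty .
\end{equation}
Here $\partial I$ is the essential boundary, and the sum is infinite unless $I$ is a finite union of arcs up to a null set. Thus no choice of $I$ brings the necessary degree below order $L^2$. The same threshold holds for a class of meromorphic data that includes the perturbed test functions of \cite{BLP}. For a finite union of arcs and $n\asymp L^2$, the weighted polynomials fill out a proper invariant subspace of $H^2$, generated by an atomic singular inner function. Finally, for the simplest instance on an arc, the best choice of poles lowers the threshold to $\pi^{-2}L\log L+O(L)$, and no set allows less.

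For a fixed constraint, convergence of a related polynomial problem to the analytic one was proved in \cite{BLS}. The closest quantitative results concern Toeplitz determinants. For fixed $L$, finitely many arcs and $z=0$, the analogue of \eqref{eq:main} is a case of the Fisher--Hartwig asymptotics in \cite{DIK}. For one arc, Charlier and Claeys \cite{CC1,CC2} treat $L$ of order $n$ or larger. Bothner, Deift, Its and Krasovsky \cite{BDIK} treat the sine-kernel determinant on an interval with a growing jump. These Riemann--Hilbert methods may well reach \eqref{eq:main} for an arc, but they need a finite set of jumps. We are not aware of earlier statements of the singular limit, of the bounds for arbitrary sets, or of the rational threshold.

Our proofs are variational and borrow several classical ideas. Relaxing polynomials to logarithmic potentials is the basic device of approximation with varying weights \cite{Totik}. Polynomials are recovered from a Toeplitz kernel with increasing argument, in the spirit of \cite{MP}, by means of a non-analytic extension of the kind used in \cite{MM}. The rational problem is governed by a rectangle, as are Zolotarev's problems \cite{Gonchar}. The bound for arbitrary sets is a nonlinear counterpart of the lower bound for Fourier tails of indicator functions in \cite{KW}.

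Section~\ref{sec:back} collects notation and classical facts. Section~\ref{sec:problem} states the truncated problem and reduces its simplest instance to a problem about real functions. Section~\ref{sec:loss} gives bounds for arbitrary sets and proves \eqref{eq:main}. Section~\ref{sec:data} treats meromorphic data, and Section~\ref{sec:rat} treats rational functions. Section~\ref{sec:concl} lists what remains open.

\section{Background in Hardy spaces and conjugate functions}\label{sec:back}

Let $m$ be normalized Lebesgue measure on $\T$, let $\|\cdot\|$ be the norm of $L^2(m)$, and let $P_+$ be the orthogonal projection onto $H^2$. Distances on $\T$ are arc lengths, and a prime on a function of $\zeta=e^{i\theta}$ means $d/d\theta$. For $z\in\D$ and $E\subset\T$ we put
\[
e_z(\zeta)=\frac{\sqrt{1-|z|^2}}{1-\bar z\zeta},\qquad P_z=|e_z|^2,\qquad \omega_E(z)=\int_EP_z\,dm .
\]
A function $u$ on $\T$ and its harmonic extension are denoted by the same letter, and $\tilde u$ is the conjugate function. For smooth $u$, the normal derivative is $\cN u=\tilde u'$. The operator $\cN$ is symmetric.

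We use three classical theorems \cite{Garnett}.
\begin{itemize}
\item \emph{Hardy--Littlewood.} If $F\in H^p$ with $p=1$ or $2$, then $F^*(\zeta)=\sup_{r<1}|F(r\zeta)|$ satisfies $\|F^*\|_p\le C_0\|F\|_p$.
\item \emph{Duality.} For $\Theta\in L^\infty$, the distance from $\Theta$ to $H^\infty$ is the supremum of $|\int\Theta F\,dm|$ over $F\in H^1$ with $F(0)=0$ and $\|F\|_1\le1$.
\item \emph{Zygmund.} If $\beta$ is real and $\|\beta\|_\infty\le1$, then $\int e^{|\tilde\beta|}dm\le C_1$. By H\"older's inequality, the integral is then at most $C_1^{\|\beta\|_\infty}$.
\end{itemize}
The next estimate is proved in the Appendix.

\begin{lem}\label{lem:osc}
Let $\vartheta$ be smooth and real, with $e^{i\vartheta}$ $2\pi$-periodic and $\vartheta'>0$. Put $\kappa=|\vartheta''|/(\vartheta')^2$. Then
\[
\Big|\int e^{i\vartheta}F\,dm\Big|\le\int\kappa F^*\,dm,\qquad F\in H^1 .
\]
\end{lem}

At small scales, conjugation is approximated by the Hilbert transform $\cH\nu(x)=\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{\nu(y)}{x-y}dy$.

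\begin{lem}\label{lem:local}
Let $\varphi'\in C_c^\infty(\R)$, let $\ell>0$ be small, and put $x=\pm(\theta-\theta_0)/\ell$ for $|\theta-\theta_0|\le\pi$. The conjugate function of $\frac{d}{d\theta}\varphi(x)$ equals
\[
\ell^{-1}(\cH\varphi')(x)+R(\theta),
\]
where $R$ and $R'$ are bounded uniformly in $\ell$. Also $(\cH\varphi')^{(k)}(x)=O((1+|x|)^{-1-k})$ for $k=0,1$. If $\varphi$ has compact support, then $R=O(\ell)$ and $(\cH\varphi')(x)=O((1+|x|)^{-2})$.
\end{lem}

\begin{proof}
The function $R$ is the convolution of $\frac d{d\theta}\varphi(x)$, whose $L^1$ norm does not depend on $\ell$, with $\frac1{2\pi}\cot\frac s2-\frac1{\pi s}$. This kernel is smooth for $|s|\le3\pi/2$. The decay follows from the definition of $\cH$. For compactly supported $\varphi$, integrate by parts once in both integrals.
\end{proof}

We need three explicit transforms. Put $x_0=2/\pi$ and
\[
\varphi_0=\sqrt{x(x_0-x)},\quad \nu_0=\sqrt{\frac{x_0-x}{x}}\quad\text{on }(0,x_0),\qquad
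\nu_1=\frac1{\pi\sqrt{x(2-x)}}\quad\text{on }(0,2),
\]
all extended by zero. On the respective intervals, $\cH\varphi_0'=\cH\nu_0=1$ and $\cH\nu_1=0$. Outside them,
\[
\cH\varphi_0'=1-\frac{|x-x_0/2|}{\sqrt{x(x-x_0)}},\qquad
\cH\nu_0=1-\sqrt{1-\frac{x_0}x},\qquad
|\cH\nu_1|=\frac1{\pi\sqrt{x(x-2)}} .
\]
In particular $\cH\varphi_0'\le1$, $\cH\nu_0\le1$ and $\cH\varphi_0'\in L^1(\R)$. The functions $\nu_0,\nu_1$ are probability densities, and
\begin{equation}\label{eq:profiles}
\int_0^\infty\cH\varphi_0'\,dx=\frac1\pi,\qquad
\int\varphi_0\,dx=\int x\nu_0\,dx=\frac1{2\pi},\qquad \int x\nu_1\,dx=1 .
\end{equation}

\section{A truncated extremal problem and its reduction}\label{sec:problem}

Throughout, $I$ is measurable, $0<m(I)<1$ and $J=\T\setminus I$. Let $f\in L^2(I)$ and $h\in L^2(J)$, and write $f\vee h$ for the resulting function on $\T$. Let $b$ be the finite Blaschke product vanishing at the interpolation points, and let $\psi\in H^2$ take the prescribed values. The problem of \cite{BLP} is to minimize $\|\psi+bg-f\|_{L^2(I)}$ over $g\in H^2$ subject to $\|\psi+bg-h\|_{L^2(J)}\le M$. By \cite[Th.~2]{BLP}, unless $f$ is exactly attainable, its solution satisfies
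\begin{equation}\label{eq:toeplitz}
P_+\big((1+\mu\chi_J)(g-k)\big)=0,\qquad k=\bar b\,\big((f\vee h)-\psi\big),
\end{equation}
for a parameter $\mu>-1$ determined by $M$.

We take $\mu\in(-1,0)$ as the independent variable and put $L=-\log(1+\mu)$. Let $D$ be the outer function with $D(0)>0$ and $|D|^2=e^{-L\chi_J}$ on $\T$. Then \eqref{eq:toeplitz} is the normal equation for the \emph{penalized error}
\begin{equation}\label{eq:penal}
\|D(g-k)\|^2=\|\psi+bg-f\|_{L^2(I)}^2+(1+\mu)\|\psi+bg-h\|_{L^2(J)}^2 .
\end{equation}
Let $\cE$ be its minimum over $H^2$, attained at $g_\infty$. Let $\cE_n$ be its minimum over the space $\cP_n$ of polynomials of degree at most $n$, attained at $g_n$. The polynomial $g_n$ is the truncated solution of \cite[Sect.~8]{BLP} with $Q=n+1$. In the notation of that paper, $\cE=e(\mu)+(1+\mu)M_0^2(\mu)$.

The \emph{model problem} is to minimize $\|Dg\|^2$ subject to $g(z)=1$, for a given $z\in\D$. Its minimum over $H^2$ is $(1-|z|^2)|D(z)|^2$. We therefore define the loss of a competitor $g$, and the loss due to truncation, by
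\[
\delta(g)=\log\frac{\|Dg\|^2}{(1-|z|^2)|D(z)g(z)|^2},\qquad
\Delta_n(z)=\inf_{g\in\cP_n}\delta(g),\qquad
\Delta_n^{\rm rat}(z)=\inf_{g\in\cR_n}\delta(g).
\]
Here $g(z)\ne0$, and $\cR_n$ is the set of rational functions of degree at most $n$ without poles in $\overline\D$. If $f=h=0$, $\psi=1$ and $b(\zeta)=\zeta$, then $\cE_n/\cE=\exp\Delta_{n+1}(0)$ exactly.

Put $\Phi(v)=e^v-1-v\ge0$. Minimizing over $v$ and using $\log(1-\beta)\le-\beta$ gives
\begin{equation}\label{eq:young}
\Phi(v)\ge-\beta v-\beta^2\qquad(v\in\R,\ \beta\le1).
\end{equation}
All our lower bounds start from the following reduction.

\begin{lem}\label{lem:entropy}
In both infima it suffices to take $g$ without zeros in $\overline\D$. For such $g$ and $c>0$, put
\[
q=c\,(1-\bar z\zeta)g,\qquad u=\log|q|^2,\qquad v=u-L\chi_J .
\]
Then $\delta(g)=\log\int e^vP_z\,dm-v(z)$. If $c$ is chosen so that $\int e^vP_z\,dm=1$, then
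\begin{equation}\label{eq:entropy}
\delta(g)=-v(z)=\int\Phi(v)P_z\,dm .
\end{equation}
If $g\in\cP_n$, then for $\zeta\in\T$ and $0<r<1$,
\begin{equation}\label{eq:onesided}
\cN u\le n+1,\qquad u(\zeta)-u(r\zeta)\le(n+1)\log(1/r).
\end{equation}
\end{lem}

\begin{proof}
Replacing a factor $\zeta-a$ with $a\in\D$ by $1-\bar a\zeta$ preserves $|g|$ on $\T$ and does not decrease $|g(z)|$. Zeros on $\T$ are removed by a small dilation. The formulas for $\delta$ follow from
\[
\int e^vP_z\,dm=c^2(1-|z|^2)\|Dg\|^2,\qquad e^{v(z)}=c^2(1-|z|^2)^2|D(z)g(z)|^2 .
\]
If $g\in\cP_n$, then at $\xi\in\overline\D$ we have $r\partial_ru=\sum2\operatorname{Re}\frac{\xi}{\xi-a}$, summed over the at most $n+1$ zeros of $q$. Each term is at most $1$ because $|a|>|\xi|$.
\end{proof}

Conversely, a slowly varying function that satisfies the first inequality in \eqref{eq:onesided} with some room produces a good polynomial.

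\begin{prop}\label{prop:upper}
For $z\in\D$ there are $\kappa_0,C>0$, depending only on $z$, with the following property. Let $u$ be smooth and real, with $u\le L\chi_J$ a.e. Suppose that
\[
\sigma:=n+1-P_z-\cN u>0,\qquad \kappa:=|\sigma'|/\sigma^2\le\kappa_0 .
\]
Then $\Delta_n(z)\le\int(L\chi_J-u)P_z\,dm+C\|\kappa\|^2$.
\end{prop}

\begin{proof}
Put $G=\exp\frac12(u+i\tilde u)$ and $\Theta=\zeta^{n+1}\bar G/G$. With $b_z=(\zeta-z)/(1-\bar z\zeta)$, we have $\Theta=b_ze^{i\vartheta}$, where $\vartheta'=\sigma$. Consider the operator $TF=P_+(\Theta F)$ on $H^2$. By Lemma~\ref{lem:osc}, $\dist(\Theta,H^\infty)\le C_0\kappa_0\le\frac12$ if $\kappa_0$ is small. Hence $\|TF\|\ge\frac12\|F\|$, and $T$ has closed range.

Write $e_z=F_0+TF$ with $F_0\in H^2$ orthogonal to this range. Since $b_z\bar e_z=\zeta e_z$ on $\T$, Lemma~\ref{lem:osc} gives
\[
\|TF\|^2=\int\Theta F\bar e_z\,dm=\int e^{i\vartheta}\zeta e_zF\,dm\le2C_0\|e_z\|_\infty\|\kappa\|\,\|TF\| .
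\]
Thus $\|F_0\|^2\ge1-4C_0^2\|e_z\|_\infty^2\|\kappa\|^2$, which is at least $\frac12$ if $\kappa_0$ is small.

For every $F_1\in H^2$ we have $0=\langle F_0,\Theta F_1\rangle=\langle GF_0,\zeta^{n+1}F_1/G\rangle$. As $G$ is invertible in $H^\infty$, this says that $g=GF_0$ belongs to $\cP_n$. Now $\|Dg\|\le\|F_0\|$ because $|DG|\le1$, and $\sqrt{1-|z|^2}\,F_0(z)=\langle F_0,e_z\rangle=\|F_0\|^2$. Therefore
\[
\delta(g)\le-\log|D(z)G(z)|^2-\log\|F_0\|^2 ,
\]
which gives the assertion.
\end{proof}

\section{Estimates of the truncation loss}\label{sec:loss}

In this section $\ell=L/n$. This is, roughly, the shortest length over which $u$ can rise by $L$ under the constraint \eqref{eq:onesided}.

The \emph{essential boundary} $\partial I$ consists of the points all of whose neighbourhoods meet both $I$ and $J$ in positive measure. By connectedness, an open arc disjoint from $\partial I$ lies a.e.\ in $I$ or a.e.\ in $J$. So $\partial I$ is nonempty, and it is finite exactly when $I$ is a finite union of arcs up to a null set.

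\subsection{Arbitrary measurable sets}

Every passage from $I$ to $J$ that is visible at scale $\ell$ has a definite cost.

\begin{prop}\label{prop:lower}
Let $0<\eta\le\frac12$ and $z\in\D$. There are $c_1=c_1(\eta)>0$ and $c_2=c_2(\eta,z)>0$ with the following property. Let $0<L\le n$ and $r=e^{-c_1\ell}$. If $\zeta_1,\dots,\zeta_K\in\T$ are at mutual distances at least $\ell$ and $\eta\le\omega_J(r\zeta_j)\le1-\eta$ for all $j$, then
\[
\Delta_n(z)\ge c_2K\min(L,1)\,\frac{L^2}n .
\]
\end{prop}

\begin{proof}
Let $\Gamma_j$ be the set of points of $\T$ within distance $A(1-r)$ of $\zeta_j$. Choose $A=A(\eta)\ge1$ so that $\omega_{\Gamma_j}(r\zeta_j)\ge1-\eta/2$ for every $r\in(0,1)$. Since $P_{r\zeta_j}\le2/(1-r)$, we get $m(J\cap\Gamma_j)\ge\eta(1-r)/4$. For $\zeta\in\Gamma_j$ we have $P_{r\zeta}\ge(A+1)^{-2}P_{r\zeta_j}$, and so
\[
\omega_I(r\zeta)\ge a:=\eta(A+1)^{-2}.
\]
Take $c_1=a/4$. Then $c_1\ell/2\le1-r\le c_1\ell$, the arcs $\Gamma_j$ are disjoint, and $E=J\cap\bigcup_j\Gamma_j$ has measure at least $\eta c_1K\ell/8$.

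Let $g\in\cP_n$, and let $u,v$ be as in \eqref{eq:entropy}. For $\zeta\in E$, \eqref{eq:onesided} gives
\[
v(r\zeta)-v(\zeta)\ge L\,\omega_I(r\zeta)-(n+1)c_1\ell\ge aL/2 .
\]
Put $s=\min(1,aL/4)$ and $\beta(\zeta)=s\,(\chi_E(\zeta)-\omega_E(r\zeta))$. Then $\beta\le1$, and $\|\beta\|^2\le s^2m(E)$ by Parseval's identity. From \eqref{eq:young} and the symmetry of the Poisson kernel,
\[
\int\Phi(v)\,dm\ge s\int_E\big(v(r\zeta)-v(\zeta)\big)dm-s^2m(E)\ge\frac{saL}4\,m(E).
\]
Since $P_z\ge(1-|z|)/2$, the result follows from \eqref{eq:entropy}.
\end{proof}

Let $K(\ell)$ be the largest number of points of $\partial I$ at mutual distances at least $\ell$. Call $I$ \emph{thick} if $I$ and $J$ each occupy at least a fixed positive proportion of every arc centred on $\partial I$.

\begin{thm}\label{thm:order}
Let $z\in\D$.
\begin{enumerate}
\item[(a)] For all $0<L\le n$ we have $\Delta_n(z)\ge c\min(L,1)L^2/n$, where $c>0$ depends only on $z$ and $m(I)$.
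\item[(b)] There is $C=C(z)$ such that $\Delta_n(z)\le CK(L/n)L^2/n$ whenever $L\ge C$ and $n\ge CL$. If $I$ is thick, then in the same range $\Delta_n(z)\ge c'K(L/n)L^2/n$, with $c'=c'(z,I)>0$.
\end{enumerate}
\end{thm}

\begin{proof}
The continuous function $\zeta\mapsto\omega_J(r\zeta)$ takes its mean value $m(J)$ somewhere. So (a) is Proposition~\ref{prop:lower} with $K=1$ and $\eta=\min(m(I),m(J))$. If $I$ is thick, there is $\eta>0$ with $\eta\le\omega_J(r\zeta)\le1-\eta$ for all $\zeta\in\partial I$ and all $r$. This gives the lower bound in (b).

For the upper bound, put $\rho=A\ell$, with an absolute constant $A$ chosen below. Let $J_\rho$ be the set of centres of the open arcs of half-length $\rho$ that meet $I$ in a null set. Let $U$ be the convolution of $\chi_{J_\rho}$ with $\rho^{-1}\varphi(\theta/\rho)$, where $\varphi$ is a fixed smooth probability density supported in $(-1,1)$. Then $0\le U\le\chi_J$ a.e. Outside the $2\rho$-neighbourhood of $\partial I$, the function $U$ is locally constant and equals $\chi_J$ a.e. This neighbourhood has measure $O(K(\ell)\ell)$.

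Lemma~\ref{lem:local}, applied to $\varphi$ and $\varphi'$, bounds the $L^1$ norms of the relevant convolution kernels. It gives $|\cN U|\le C'/\rho$ and $|(\cN U)'|\le C'/\rho^2$, with $C'$ absolute. Also
\[
\|(\cN U)'\|^2=\|U''\|^2=O\big(K(\ell)\ell^{-3}\big).
\]
Take $A=2C'$ and $u=LU$. For large $n$ we have $\sigma\ge n/3$, and hence
\begin{equation}\label{eq:kappa}
\|\kappa\|_\infty=O(1/L),\qquad\|\kappa\|^2=O\big(K(\ell)\ell/L^2\big).
\end{equation}
For large $L$, Proposition~\ref{prop:upper} yields $\Delta_n(z)=O(K(\ell)L\ell)$.
\end{proof}

\begin{rem}
Part (a) applies also to fixed $\mu\in(-1,0)$. Take $f=h=0$, $\psi=1$ and $b(\zeta)=\zeta$. Since $\cE_n-\cE=\|D(g_n-g_\infty)\|^2$, there is no set $I$ for which $\|g_n-g_\infty\|=o(n^{-1/2})$.
\end{rem}

\begin{rem}\label{rem:cantor}
Build on an arc the symmetric self-similar Cantor set of dimension $d\in(0,1)$, and let $I$ be the union of its gaps of odd generation. Then $\partial I$ is the Cantor set, $I$ is thick and $K(\ell)\asymp\ell^{-d}$. In the range of (b) we get $\Delta_n(z)\asymp L^{2-d}/n^{1-d}$. The critical degree is thus $L^{(2-d)/(1-d)}$, and every exponent greater than $2$ occurs.
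\end{rem}

\subsection{Exact asymptotics}

\begin{thm}\label{thm:exact}
Fix $I$ and $z\in\D$. If $L\to\infty$ and $n/L\to\infty$, then
\[
\frac{4\pi^2n}{L^2}\,\Delta_n(z)\longrightarrow\Sigma:=\sum_{\zeta\in\partial I}P_z(\zeta)\in(0,\infty].
\]
\end{thm}

\begin{proof}
There are three steps.

\emph{Step 1: infinite boundary.} Given $K$, choose $K$ disjoint closed arcs, each with a point of $\partial I$ in its interior. By Fatou's theorem, each arc contains points where $\omega_J$ has radial limit $0$ and points where it has radial limit $1$. So for all $r$ close to $1$, each contains a point $\zeta_j$ with $\omega_J(r\zeta_j)=\frac12$. Proposition~\ref{prop:lower} with $\eta=\frac12$ gives $\liminf n\Delta_n(z)/L^2\ge c_2K$, and $K$ is arbitrary.

From now on $\partial I=\{\zeta_j=e^{i\theta_j}\}$ is finite. Put $x_j=\pm(\theta-\theta_j)/\ell$, with the sign chosen so that $x_j$ increases as one enters $J$. Fix a small $\eps>0$. Implied constants may depend on $\eps$, $z$ and $I$.

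\emph{Step 2: lower bound.} Mollify $\varphi_0$ and multiply it by $1-\eps$. By \eqref{eq:profiles}, we obtain $\varphi\in C_c^\infty(\R)$ with
\[
\varphi\ge0,\qquad\cH\varphi'\le1-\eps,\qquad
\int_0^\infty\cH\varphi'\,dx-\int\varphi\,dx\ge\frac{1-2\eps}{2\pi}.
\]
Put $\Psi=\ell\sum_jP_z(\zeta_j)\varphi(x_j)\ge0$. By Lemma~\ref{lem:local},
\[
\cN\Psi=\sum_jP_z(\zeta_j)(\cH\varphi')(x_j)+O(\ell^2).
\]
Consequently $\beta=\cN\Psi/P_z$ is at most $1-\eps+o(1)$ within distance $\sqrt\ell$ of $\partial I$, and is $o(1)$ elsewhere. So $\beta\le1$ for small $\ell$. Moreover $\int\beta^2P_z\,dm=O(\ell)$, and
\[
\int_J\cN\Psi\,dm=\frac{\ell\,\Sigma}{2\pi}\int_0^\infty\cH\varphi'\,dx+O(\ell^2),\qquad
\int\Psi\,dm=\frac{\ell^2\Sigma}{2\pi}\int\varphi\,dx .
\]
For $g\in\cP_n$ without zeros in $\overline\D$, relations \eqref{eq:young}--\eqref{eq:onesided} and $n\ell=L$ now give
\begin{align*}
\delta(g)&\ge-\int v\,\cN\Psi\,dm-O(\ell)
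=L\int_J\cN\Psi\,dm-\int\Psi\,\cN u\,dm-O(\ell)\\
&\ge L\int_J\cN\Psi\,dm-(n+1)\int\Psi\,dm-O(\ell)
\ge(1-2\eps)\frac{L\ell\,\Sigma}{4\pi^2}-O(\ell+L\ell^2).
\end{align*}
The last term is $o(L\ell)$, uniformly in $g$.

\emph{Step 3: upper bound.} Convolve $\nu_0$ with a smooth probability density supported in $(0,\eps)$, and stretch the result by the factor $1/(1-\eps)$. Let $V$ be the distribution function of the density so obtained. Then $V'\in C_c^\infty(0,\infty)$ and
\[
\cH V'\le1-\eps,\qquad\int_0^\infty(1-V)\,dx=\int xV'\,dx\le\frac1{1-\eps}\Big(\frac1{2\pi}+\eps\Big).
\]
Let $U=V(x_j)$ in a small fixed neighbourhood of each $\zeta_j$, and $U=\chi_J$ elsewhere. For small $\ell$, the function $u=LU$ is smooth and $u\le L\chi_J$ a.e. By Lemma~\ref{lem:local},
\[
\cN u=n\sum_j(\cH V')(x_j)+O(L)\le(1-\eps)n+O(L),
\]
because all terms of the sum, except that of the nearest endpoint, are $O(\ell)$. Hence $\sigma\ge\eps n/2$ eventually. Also $(\cN u)'=O(L\ell^{-2})$ and $\|(\cN u)'\|^2=\|u''\|^2=O(L^2\ell^{-3})$, so \eqref{eq:kappa} holds again. Proposition~\ref{prop:upper} gives
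\[
\Delta_n(z)\le\frac{L\ell\,\Sigma}{2\pi}\int_0^\infty(1-V)\,dx+o(L\ell).
\]
Since $L\ell=L^2/n$, letting $\eps\to0$ in Steps 2 and 3 finishes the proof.
\end{proof}

\section{Critical degree for meromorphic data}\label{sec:data}

Limits in this section are taken along sequences of pairs $(L,n)$ with $L\to\infty$, the set $I$ being fixed. When $\partial I$ is finite and $0\le t<\infty$, put
\[
S_t(z)=\exp\Big(-t\sum_{\zeta\in\partial I}\frac{\zeta+z}{\zeta-z}\Big).
\]
Although $DH^2=H^2$ for every $L$, the spaces $D\cP_n$ may have a smaller limit.

\begin{thm}\label{thm:space}
Let $\Pi_n$ be the orthogonal projection of $H^2$ onto $D\cP_n$.
\begin{enumerate}
\item[(a)] If $n=o(L^2)$, or if $\partial I$ is infinite and $n=O(L^2)$, then $\Pi_n\to0$ strongly.
\item[(b)] If $\partial I$ is finite and $L^2/(8\pi^2n)\to t\in[0,\infty)$, then $\Pi_n$ converges strongly to the orthogonal projection onto $S_tH^2$.
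\end{enumerate}
\end{thm}

\begin{proof}
Put $S=0$ in case (a) and $S=S_t$ in case (b), and let $\Pi$ be the projection onto $SH^2$. By the definition of $\Delta_n$,
\[
\langle\Pi_ne_z,e_z\rangle=e^{-\Delta_n(z)},\qquad\text{while}\qquad\langle\Pi e_z,e_z\rangle=|S(z)|^2 .
\]
Theorem~\ref{thm:exact} gives $e^{-\Delta_n(z)}\to|S(z)|^2$ for every $z\in\D$. In case (a) we first increase $n$ to $\max(n,\lceil L^{3/2}\rceil)$, which can only decrease $\Delta_n$.

A bounded operator $A$ on $H^2$ is determined by the numbers $\langle Ae_z,e_z\rangle$. Indeed, its matrix element between the reproducing kernels at $\xi$ and $z$ is holomorphic in $(\bar\xi,z)$, and so is determined by its values for $\xi=z$. Hence $\Pi$ is the only weak limit point of $\Pi_n$. Weak convergence of orthogonal projections to an orthogonal projection implies strong convergence.
\end{proof}

We return to \eqref{eq:penal}, with fixed data that satisfy the following assumption.
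\begin{itemize}
\item[(A)] The function $f$ is meromorphic in a neighbourhood of $\overline\D$ and has no pole on $\T$, the interpolant $\psi$ is holomorphic in such a neighbourhood, and $(f-\psi)/b$ has at least one pole in $\D$.
\end{itemize}
The last condition says that $f$ is not the trace on $I$ of a function in $\psi+bH^2$. The function $h\in L^2(J)$ is arbitrary. Both explicit interpolants of \cite{BLP} are allowed, as are its test functions with nonzero perturbation.

\begin{thm}\label{thm:bep}
Assume (A), and let $L\to\infty$.
\begin{enumerate}
\item[(a)] If $n=o(L^2)$, or if $\partial I$ is infinite and $n=O(L^2)$, then $\cE_n/\cE\to\infty$.
\item[(b)] If $\partial I$ is finite and $n/L^2\to\infty$, then $\cE_n/\cE\to1$.
\item[(c)] If $\partial I$ is finite and $L^2/(8\pi^2n)\to t\in(0,\infty)$, then
\[
1<\liminf\cE_n/\cE\le\limsup\cE_n/\cE<\infty .
\]
If, in addition, $(f-\psi)/b$ has only one pole $a$ in $\D$ and this pole is simple, then
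\[
\frac{\cE_n}{\cE}\to\frac1{|S_t(a)|^2},\qquad
\Big\|D\Big(k-g_n-\frac{S_t}{S_t(a)}(k-g_\infty)\Big)\Big\|^2=o(\cE).
\]
\end{enumerate}
\end{thm}

\begin{proof}
As before, we may assume $n\ge L^{3/2}$. Let $S$ and $\Pi$ be as in the previous proof, so that $S=1$ in case (b). Write
\[
(f-\psi)/b=R/q+k_1 .
\]
Here $q=\prod_{j=1}^p(\zeta-a_j)$ with $p\ge1$ and $a_j\in\D$, the polynomial $R\in\cP_{p-1}$ is prime to $q$, and $k_1$ is holomorphic near $\overline\D$.

The Taylor polynomial of $k_1$ of degree $n$ approximates it on $\T$ within $O(e^{-L/2})$. Also $k=(f-\psi)/b$ on $I$, and $|D|=e^{-L/2}$ on $J$. So replacing $k$ by $R/q$ changes each of the residuals $D(k-g_n)$ and $D(k-g_\infty)$ by $O(e^{-L/2})$ in norm, since these residuals are orthogonal projections of $Dk$.

Put $q^*=\prod(1-\bar a_j\zeta)$ and $B=q/q^*$. Let $P_\cM$ be the projection onto the $p$-dimensional space $\cM=H^2\ominus BH^2$, and put
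\[
y=P_\cM(DR/q^*),\qquad W=D\cP_{n+p}/q^* .
\]
As $g$ runs over $H^2$, the function $BD(R/q-g)$ runs over all $F\in H^2$ with $P_\cM F=y$. As $g$ runs over $\cP_n$, it runs over all such $F$ in $W$. In the first case the element of least norm is $y$. In the second it is
\begin{equation}\label{eq:Fn}
F_n=\Pi_WA_n^{-1}y,\qquad\|F_n\|^2=\langle A_n^{-1}y,y\rangle,\qquad A_n=P_\cM\Pi_W|_\cM ,
\end{equation}
where $\Pi_W$ is the projection onto $W$. The operator $A_n$ is invertible because $P_\cM W=\cM$, by Hermite interpolation. Evaluation at $a_1$ gives
\[
\|y\|\ge c|D(a_1)|=ce^{-L\omega_J(a_1)/2}.
\]
Since $\omega_J(a_1)<1$, the errors $O(e^{-L/2})$ are $o(\|y\|)$. Thus
\[
\cE_n/\cE=(1+o(1))\,\langle A_n^{-1}y,y\rangle/\|y\|^2 .
\]

We claim that $\Pi_W\to\Pi$ strongly. Such convergence means that $\dist(F,W)\to0$ for $F\in SH^2$ and $\dist(F,W^\perp)\to0$ for $F\perp SH^2$. By Theorem~\ref{thm:space}, both statements hold for $D\cP_{n+p}$ in place of $W$. Multiplication by $1/q^*$ is a fixed invertible operator that maps $SH^2$ onto itself, and the inverse of its adjoint transports the orthogonal complements. This proves the claim. As $\cM$ is finite-dimensional, $A_n\to A=P_\cM\Pi|_\cM$ in norm.

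In case (a) we have $A=0$, and in case (b) $A$ is the identity. In case (c), no nonzero element of $\cM$ lies in $SH^2$, because rational functions have no singular inner factor. None is orthogonal to $SH^2$, because $S$ has no zeros and so $SH^2+BH^2=H^2$. Hence the eigenvalues of $A$ lie in $(0,1)$. This proves the three general assertions.

If $p=1$, then $y=\gamma e_a$ for a scalar $\gamma$, and $\Pi e_a=\overline{S(a)}Se_a$. So $A=|S(a)|^2$, and \eqref{eq:Fn} gives $F_n/\gamma\to Se_a/S(a)$ in norm. This is the last assertion.
\end{proof}

\begin{rem}
The lower bounds hold also at a fixed value of the constraint. Let $M=M_0(\mu)$, and let $g\in\cP_n$ satisfy $\|\psi+bg-h\|_{L^2(J)}\le M$. Since $e(\mu)\le\cE$,
\[
\|\psi+bg-f\|^2_{L^2(I)}\ge\cE_n-(1+\mu)M^2=e(\mu)+\cE_n-\cE\ge\frac{\cE_n}{\cE}\,e(\mu).
\]
So the loss cannot be avoided by retuning the Lagrange parameter of the truncated problem.
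\end{rem}

\section{Companion problem for rational functions}\label{sec:rat}

The loss comes from short arcs next to $\partial I$, so it is natural to use rational functions with poles near that set. For the model problem we can say how much this gains.

\begin{thm}\label{thm:rat}
Fix $I$ and $z\in\D$, and put $\omega=\omega_J(z)$. If $L\to\infty$ and $\pi^2n/L-\log L\to\tau\in\R$, then
\[
\liminf\Delta_n^{\rm rat}(z)\ge\frac4\pi\sin(\pi\omega)\,e^{-\tau}.
\]
If $I$ is an arc, then $\Delta_n^{\rm rat}(z)$ converges to the right-hand side.
\end{thm}

By monotonicity in $n$, a bounded loss requires $n\ge\pi^{-2}L\log L-O(L)$ for every $I$. For an arc this condition is also sufficient. The two halves of the theorem are proved in turn.

\subsection{The lower bound}

It suffices to consider $g\in\cR_n$ without zeros in $\overline\D$ and with $\delta(g)$ bounded. Let $q,v$ be as in \eqref{eq:entropy}. Up to a constant, $q$ is a product of $n+1$ factors $(1-a\zeta)/(1-a'\zeta)$ with $a,a'\in\D$. Each factor maps $\overline\D$ into a closed disk that does not contain $0$, so its argument varies by less than $\pi$. Hence $X=L^{-1}\log|q|^2$ has a harmonic conjugate $Y$ with $|Y|<\pi(n+1)/L$ on $\overline\D$. Also $X(z)=\omega-\delta(g)/L\to\omega$.

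Put
\[
\eps=\frac{2\log L}L,\qquad x+iy=\frac{X-\eps+iY}{1-2\eps},\qquad
H=\frac{\pi(n+1)}{(1-2\eps)L},\qquad\rho=e^{-\pi H}.
\]
Then $|y|<H$, $x(z)\to\omega$ and $L\rho\to e^{-\tau}$. We claim that, for large $L$,
\begin{equation}\label{eq:cost}
\Phi(v)\ge(1-2\eps)L(1-x)\quad\text{at the points of $\T$ where }0<x<1 .
\end{equation}
On $J$ we have $\Phi(v)\ge-v-1=L(1-X)-1\ge L(1-\eps-X)$, which is the claim. On $I$ we have $v=LX>2\log L$, so $\Phi(v)\ge L$.

For $0\le s<1$ and $0\le x\le1$, let
\[
\Psi_s(x)=\frac2\pi\sum_{j\ge1}\frac{s^j\sin\pi jx}j=\frac2\pi\arctan\frac{s\sin\pi x}{1-s\cos\pi x}.
\]
This function is nonnegative, nondecreasing in $s$ and at most $1-x$. For $s\le\frac12$ it is at most $4s(1-x)$. In the strip $|y|<H$, define
\[
\Psi(x+iy)=\Psi_{\rho e^{\pi y}}(x)+\Psi_{\rho e^{-\pi y}}(x)\quad(0\le x\le1),\qquad\Psi=0\quad\text{otherwise}.
\]
Then $\Psi$ is continuous and nonnegative, and it is harmonic off the lines $x=0$ and $x=1$, on which it vanishes. So it is subharmonic. One of the two parameters is at most $\rho$, whence $\Psi\le(1+4\rho)(1-x)$ for $0\le x\le1$. By \eqref{eq:entropy}, \eqref{eq:cost} and subharmonicity,
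\[
\delta(g)\ge(1-o(1))L\int\Psi(x+iy)P_z\,dm\ge(1-o(1))L\,\Psi\big(x(z)+iy(z)\big).
\]

If the larger parameter at $z$ exceeds $2\rho$, lower it to $2\rho$; this does not increase the sum. Both parameters are then at most $2\rho$, and their sum is at least $2\rho$. Since $\Psi_s(x)=\frac2\pi s\sin\pi x+O(s^2)$, we obtain
\[
\delta(g)\ge\Big(\frac4\pi\sin\pi\omega-o(1)\Big)L\rho .
\]
This proves the lower bound. \qed

\subsection{The upper bound for an arc}

By Lemma~\ref{lem:entropy}, we must find $q\in\cR_{n-1}$, without zeros in $\overline\D$, for which $\log\int e^vP_z\,dm-v(z)$ is small enough. This problem is invariant under automorphisms of $\D$. So we assume that $z=0$ and $J=\{e^{i\theta}:|\theta|<\theta_0\}$, where $\theta_0=\pi\omega$.

\emph{Step 1: the modulus.} Fix $\eps>0$, and now put
\[
\ell=4e^{\eps-\tau}L^{-1}\sin\theta_0 .
\]
Let $V'$ be the convolution of $\nu_1$ with a smooth probability density supported in $(0,\eps)$. Construct $U$ and $u=LU$ from $V$ and $\ell$ as in Step~3 of the proof of Theorem~\ref{thm:exact}. Then $u\le L\chi_J$, and by \eqref{eq:profiles},
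\begin{equation}\label{eq:deficit}
\int(L\chi_J-u)\,dm\le(1+\eps)\frac{L\ell}\pi=(1+\eps)e^\eps\,\frac4\pi\sin(\theta_0)\,e^{-\tau}.
\end{equation}
We claim that
\begin{equation}\label{eq:variation}
\int_{-\pi}^\pi|\cN U|\,d\theta\le\frac4\pi\log\frac{4\sin\theta_0}\ell+o(1).
\end{equation}
Fix a small $\gamma>0$. The formula for $\cH\nu_1$ gives $\int_{-R}^R|\cH V'|\,dx\le\frac2\pi\log2R+o(1)$ as $R\to\infty$. By Lemma~\ref{lem:local}, the $\gamma$-neighbourhoods of the two endpoints together contribute at most $\frac4\pi\log(2\gamma/\ell)+O(\gamma)+o(1)$. Outside them, $\cN U$ converges uniformly to the derivative of
\[
\tilde\chi_J=\frac1\pi\log\Big|\frac{\zeta-e^{-i\theta_0}}{\zeta-e^{i\theta_0}}\Big| ,
\]
which is monotone on $I$ and on $J$. This part contributes $\frac4\pi\log(2\sin\theta_0/\gamma)+O(\gamma)+o(1)$. Adding the two parts and letting $\gamma\to0$ proves \eqref{eq:variation}.

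\emph{Step 2: two increasing phases.} Put $s=\cN u$ and $\lambda=(\ell^2+(\cos\theta-\cos\theta_0)^2)^{1/2}$. Then $|\lambda'|\le1$ and $\int\lambda^{-1}dm=O(\log L)$. By Lemma~\ref{lem:local}, $s'=O(L/\lambda^2)$. For $\eta\in[L^{-1/4},2L^{-1/4}]$, put $w=\eta L/\lambda$ and define $\vartheta_1,\vartheta_2$, up to constants, by
\[
\vartheta_1'=w+\tfrac12\big(\sqrt{s^2+w^2}+s\big),\qquad
\vartheta_2'=w+\tfrac12\big(\sqrt{s^2+w^2}-s\big).
\]
Then $\vartheta_1-\vartheta_2=\tilde u+\text{const}$. Also $\vartheta_j'\ge w$ and $\vartheta_j''=O(L/\lambda^2)$, so
\[
|\vartheta_j''|/(\vartheta_j')^2=O(L^{-1/2}).
\]
Since $\int s\,dm=0$, both derivatives have the same mean $p$. This mean depends continuously on $\eta$ and, for large $L$, grows by more than $1$ over the allowed interval. We choose $\eta$ so that $p$ is an integer. By \eqref{eq:variation}, for large $L$,
\[
p\le\frac12\int|s|\,dm+O(L^{3/4}\log L)\le\frac L{\pi^2}\big(\log L+\tau-\eps+o(1)\big)\le n-1 .
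\]

\emph{Step 3: zeros and poles.} By Lemma~\ref{lem:osc} and duality, $\dist(e^{i\vartheta_j},H^\infty)\to0$. Taking Fej\'er means of nearly best approximants, we find polynomials $h_1,h_2$ such that
\[
h_j=e^{i\vartheta_j}e^{\alpha_j+i\beta_j}\quad\text{on }\T,
\]
where $\alpha_j,\beta_j$ are smooth, real and tend uniformly to $0$. By the argument principle, $h_j$ has exactly $p$ zeros $a$ in $\D$. Let $q_j=\prod(1-\bar a\zeta)$, the product being over these zeros. Up to a unimodular constant, the inner factor of $h_j$ equals $\zeta^p\bar q_j/q_j$ on $\T$, and the outer factor is $\exp(\alpha_j+i\tilde\alpha_j)$. Comparing arguments,
\[
p\theta-2\arg q_j+\tilde\alpha_j=\vartheta_j+\beta_j+\text{const}.
\]
Subtract these identities for $j=1,2$ and take conjugate functions. For a suitable constant multiple $q\in\cR_{n-1}$ of $q_2/q_1$, we get
\[
\log|q|^2=u-(\alpha_1-\alpha_2)-(\tilde\beta_1-\tilde\beta_2).
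\]
Put $v=\log|q|^2-L\chi_J$. Since $u\le L\chi_J$, Zygmund's theorem gives $\int e^v\,dm\le1+o(1)$. Moreover $-v(0)=\int(L\chi_J-u)\,dm+o(1)$. Using \eqref{eq:deficit} and letting $\eps\to0$ completes the proof of Theorem~\ref{thm:rat}. \qed

\section{Conclusions}\label{sec:concl}

For data satisfying (A), the Fourier truncation of \cite{BLP} needs at least of the order of $\log^2(1+\mu)$ modes to stay within a constant factor of the optimal penalized error. This order suffices exactly for finite unions of arcs, and the factor tends to $1$ only when the order is exceeded. The constant $1/(4\pi^2)$ in \eqref{eq:main} is small, so the result is consistent with the good accuracy observed in \cite{BLP} at moderate values of $\mu$. For the model problem, free poles can reduce the order to $L\log L$, and no further.

Some questions remain. We have not treated data of finite smoothness. For sets with infinite boundary that are not thick, our upper and lower bounds need not match. In Theorem~\ref{thm:rat}, the exact limit is known only for a single arc. It would also be interesting to identify the limits of $D\cP_n$ at the critical degree for the sets of Remark~\ref{rem:cantor}.

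\section*{APPENDIX}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
For $y>0$, put $E=e^{i\vartheta(\theta)-y\vartheta'(\theta)}$ and
\[
A(y)=\int E\,F(e^{i\theta-y})\,dm .
\]
Then $A(y)\to\int e^{i\vartheta}F\,dm$ as $y\to0$, and $A(y)\to0$ as $y\to\infty$ because $\min\vartheta'>0$. By holomorphy, $\partial_yF(e^{i\theta-y})=i\partial_\theta F(e^{i\theta-y})$. Integration by parts in $\theta$ therefore gives
\[
A'(y)=\int(\partial_yE-i\partial_\theta E)\,F(e^{i\theta-y})\,dm=iy\int\vartheta''E\,F(e^{i\theta-y})\,dm .
\]
Hence
\[
\Big|\int e^{i\vartheta}F\,dm\Big|\le\int|\vartheta''|\,F^*\Big(\int_0^\infty ye^{-y\vartheta'}dy\Big)dm=\int\kappa F^*\,dm .\qedhere
\]
\end{proof}

\end{document}
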